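# A Deterministic MAB Mechanism for Crowdsourcing with Changing Costs and a Near-Optimal Regret–Incentive Tradeoff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A requester assigns a known number $T$ of tasks to $K$ workers whose qualities are fixed but unknown. The workers' private costs follow arbitrary sequences in $[0,1]$, fixed in advance, and are bid anew for every task. Workers execute tasks honestly and cannot foresee outcomes, but they plan ahead when bidding. The *incentive error* $\varepsilon$ of a multi-armed bandit (MAB) mechanism is the most that one worker can gain by misreporting, in expectation over the whole horizon, when the others are truthful. We determine the optimal tradeoff between $\varepsilon$ and social welfare regret up to logarithmic factors.

For every $R$ between $\sqrt{KT}$ and $K^{1/3}T^{2/3}$, we give a deterministic mechanism, AuditUCB, with regret $O(R\log^2T)$ and $\varepsilon=O((KT/R)\log T)$. It pays only the worker who has just performed a task, an amount between his bid and a constant. Conversely, for $\sqrt{KT}\le R\le K^{1/3}T^{2/3}/\mathrm{polylog}\,T$, every mechanism with regret $R$ has $\varepsilon=\Omega(KT/(R\log^3T))$, even if it is randomized and its payments are unrestricted. For fixed $K$, regret and incentive error can therefore both be $\tilde O(\sqrt T)$, while any incentive error polynomially below $T^{1/3}$ forces regret $\tilde\Omega(T^{2/3})$.

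**Keywords:** Crowdsourcing, multi-armed bandits, dynamic mechanism design

## 1. INTRODUCTION

What a task costs a crowd worker depends on the hour, on his fatigue and on the other work available to him. A requester who wants to hire efficiently must keep asking for bids while she learns who does good work. This gives workers a way to manipulate her: today's bid decides whose quality is observed, and that observation moves tomorrow's prices.

Jain, Ghalme, Bhat, Gujar and Narahari [10] proposed CrowdUCB for this kind of market. It is deterministic, accepts new bids as time passes, and pays as the work is done. Their analysis assumes that costs are constant and that a worker never gives up present utility for a later gain. They name changing valuations and stronger incentive guarantees as directions for future work. The behavioural assumption matters, since without it a worker can gain $\Omega(T)$ in CrowdUCB (Section 7).

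We drop both assumptions and ask which combinations of regret and incentive error are possible. Two features distinguish the answer from earlier work.

### A Tradeoff for All Mechanisms

When each agent has one fixed private value, exact truthfulness in expectation is compatible with optimal regret [3]. We show that this fails once a cost may change even twice. Until the regret nears $K^{1/3}T^{2/3}$, the product of regret and incentive error is at least $KT$, up to logarithms. The proof uses only that the allocation cannot depend on future bids.

### Accurate Prices from Few Samples

A winner's price depends on the qualities of the losers, who are rarely observed. Estimating these qualities from $\sqrt T$ samples and freezing the prices gives incentive error of order $T^{3/4}$ [7]. AuditUCB instead pays a cautious wage and occasionally audits all workers at greater depth. The audits generate bonuses that correct the wage in expectation. The lotteries that trigger audits are decided by task outcomes, so the mechanism tosses no coins.

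### Contributions

Let $\sqrt{KT}\le R\le K^{1/3}T^{2/3}$. In the model of Section 3:

- AuditUCB is deterministic and ex-post individually rational. It pays only the selected worker, between his bid and three times the reward for a success (Theorem 1).
- Its incentive error against all adaptive bidding strategies is $O((KT/R)\log T)$ (Theorem 2).
- Its regret is $O(R\log^2T)$, both in welfare and in the requester's expected utility relative to VCG (Theorem 3). The welfare bound survives any profitable deviation by one worker (Corollary 1).
- If $R$ is below the top of the range by a factor of order $\log^{4/3}T$, every mechanism with regret $R$ has incentive error $\Omega(KT/(R\log^3T))$ (Theorem 4).

## 2. RELATED WORK

Babaioff, Sharma and Slivkins [4] and Devanur and Kakade [8] proved $T^{2/3}$ lower bounds for deterministic pay-per-click mechanisms that are truthful for every realization of the outcomes. Exploring first and then committing attains this rate, also with changing values [8]. Those lower bounds do not cover truthfulness in expectation, and Babaioff, Kleinberg and Slivkins [3] circumvent them for fixed values by resampling bids. Our lower bound covers truthfulness in expectation, both exact and approximate.

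Nazerzadeh, Saberi and Vohra [14] obtain asymptotic truthfulness when agents report their own rewards. In a related model, Kandasamy et al. [11] obtain regret and incentive error $\tilde O(T^{2/3})$. Their lower bound concerns the expected maximum of several regrets, so it does not conflict with our bounds on separate expectations. Feng, Liaw and Zhou [9] obtain $\tilde O(\sqrt T)$ revenue regret with changing values, but for myopic bidders.

The closest tradeoff is due to Chen, Feng and Zhao [7], who study contextual procurement with fixed costs and a single bid. Under a margin condition they obtain regret $\tilde O(\sqrt T)$ with incentive error $\tilde O(T^{3/4})$, and they show that this is tight for frozen payments. Our initial wage resembles their payment. We do not treat contexts.

Dynamic pivot and team mechanisms [1, 5] are exactly truthful but need a known probabilistic model. It is folklore that paying *every* worker the others' realized welfare bounds the incentive error by the regret. Among prior-free, individually rational mechanisms that pay only the selected worker, we know of none that brought both quantities below $T^{2/3}$ with changing costs.

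We borrow several tools. The allocation is a truncated UCB rule [2]. The bonus is a randomized multilevel estimator in the style of Rhee and Glynn [15], and inverse-probability payments appear in [3]. Bonuses are held in an account, as in bank account mechanisms [13]. Fair bits are extracted by von Neumann's method [17]. The lower bound starts from the inequalities behind Rochet's cyclic monotonicity [16].

## 3. THE MODEL

There are $K\ge2$ workers and $T\ge K$ tasks, and the mechanism knows both numbers. Worker $i$ succeeds on each task independently with probability $q_i\in[0,1]$. A success is worth $1$ to the requester. Task $t$ costs worker $i$ an amount $c_{i,t}\in[0,1]$. The array $c$ is arbitrary but is fixed before the process starts.

In round $t$, each worker submits a bid $b_{i,t}\in[0,1]$. Using the bids and outcomes seen so far, the mechanism selects a worker $I_t$, observes his outcome and makes payments. As in [10], workers perform assigned tasks honestly. The utility $u_i$ is worker $i$'s total payment minus $\sum_{t:I_t=i}c_{i,t}$.

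A worker's *strategy* may depend on $q$, on the whole array $c$, on everything that has happened so far, and on private randomness. It may not depend on the outcomes of tasks not yet performed. The truthful strategy bids $b_{i,t}=c_{i,t}$.

**Definition 1 (Ex-Post Individual Rationality, EPIR).** *A mechanism is EPIR if a truthful worker has non-negative utility in every round, whatever the outcomes and the other bids.*

**Definition 2 ($\varepsilon$-Ex-Post Incentive Compatibility, $\varepsilon$-EPIC).** *A mechanism is $\varepsilon$-EPIC if, for all $q$, $c$ and $i$, when the other workers are truthful, no strategy raises $\mathbb E[u_i]$ by more than $\varepsilon$ over the truthful strategy.*

Thus "ex post" refers to qualities and costs. The expectation is over outcomes and any randomization, and is taken from the start of the process.

**Definition 3 (Regret in Social Welfare).** *The regret on an instance $(q,c)$ is*
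$$\sum_{t=1}^T\max_i(q_i-c_{i,t})-\mathbb E\sum_{t=1}^T(q_{I_t}-c_{I_t,t}).$$
*Bidding is truthful unless stated otherwise.*

We write $x_+=\max\{x,0\}$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4. PROPOSED MECHANISM: AuditUCB

Fix $R$ with $\sqrt{KT}\le R\le K^{1/3}T^{2/3}$, and put
$$\lambda=\lceil10\ln T\rceil,\qquad n_0=\lceil\lambda R/K\rceil,\qquad n_\ell=4^\ell n_0 .$$
Let $L$ be the least $\ell\ge0$ with $n_\ell\ge\lambda T^2/R^2$, and let $n=n_L$. Since $K\le R\le T$ and $R^3\le KT^2$,
$$\lambda\le n_0\le\frac{2\lambda R}{K},\qquad \frac{\lambda T^2}{R^2}\le n\le\frac{4\lambda T^2}{R^2}\le\frac{4\lambda T}{K},\qquad 2L\le\log_2n\le\lambda. \tag{1}$$

### 4.1 Allocation Rule

There are four kinds of tasks: calibration, audit, auction and lottery tasks. Only auction tasks use the bids. The others are assigned in a fixed order. The mechanism stops, at whatever step it has reached, once $T$ tasks are done.

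**Calibration.** Each worker performs $n_0$ pairs of tasks. A pair is *split* if exactly one of its two tasks succeeds. Let $D$ be the largest number of split pairs of any worker, and let $i^\circ$ be the first worker attaining it. Let $m$ be the largest power of two not exceeding $\max\{1,D/(10\lambda)\}$, and put
$$v=\frac{D+2\lambda}{n_0},\qquad \Lambda=25v\lambda,\qquad H=\lceil T/m\rceil,\qquad r_\ell=\frac{4^{-\ell}}{m}.$$
Here $v$ estimates the largest variance of an outcome. When $v$ is small there is little randomness for lotteries, but the estimates are then accurate enough to need few of them.

**Learning.** Only audit and auction outcomes are used to estimate qualities. Let $N_i$ be the current number of such outcomes of worker $i$. Let $\hat q_i(k)$ be the mean of the first $\min\{k,n\}$ of them. Define
$$\rho(k)=\sqrt{\Lambda/k}\ \text{ for }k<n,\qquad \rho(k)=0\ \text{ for }k\ge n,\qquad \rho_\ell=\rho(n_\ell).$$
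So learning about a worker stops after $n$ observations.

An *audit of level $\ell$* gives $n_\ell$ tasks to every worker. After calibration, the mechanism runs an audit of level $0$ and sets the current level to $h=0$. It then repeats three steps.

1. **Block.** Hold $H$ auctions. In each one, break ties by a fixed rule and select
$$I_t\in\arg\max_i\{\hat q_i(N_i)+\rho(N_i)-b_{i,t}\}.$$
2. **Lottery.** Worker $i^\circ$ performs $\lceil n_0/m\rceil$ pairs of tasks. Each split pair yields a bit, namely the outcome of its first task. The first $\beta=\log_2m+2L$ bits form one of $m4^L$ strings. A fixed table maps $4^{L-\ell}$ strings to $\xi=\ell$ for each $\ell=1,\dots,L$, and the remaining strings to $\xi=0$. If there are fewer than $\beta$ bits, the lottery *fails* and $\xi=0$.
3. **Audit.** If $\xi>h$, run an audit of level $\xi$ and set $h=\xi$.

At most $m$ blocks are started and at most $m-1$ are completed. In particular, no lottery is held when $m=1$.

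### 4.2 Properties of the Allocation Rule

**Observation 1.** *We have $\lambda/n_0\le v\le3$, $\ \beta\le\lambda$, $\ H\le2T/m$ and $H\rho_0\le220\lambda T/n_0$. The lotteries use at most $4n_0$ tasks in total.*

*Proof.* The bounds on $v$ follow from $0\le D\le n_0$ and $n_0\ge\lambda$. We have $m\le\max\{1,n_0/(10\lambda)\}\le\min\{n_0,T\}$. This gives $\beta\le\log_2n\le\lambda$, $\ H\le2T/m$, and $2m\lceil n_0/m\rceil\le4n_0$. Finally, $D<20\lambda m$, so $v\le22\lambda m/n_0$. Hence $\rho_0\le5\sqrt{v\lambda/n_0}\le5v\le110\lambda m/n_0$. □

For the analysis, draw all outcomes in advance. Let $C$ be the calibration outcomes. Let $Y$ consist of one infinite list per worker, from which his audit and auction outcomes are read in order. Draw separate outcomes for each of $m$ potential lotteries. Put $\bar q_i=\hat q_i(n)$, which depends only on $Y$.

In the *ideal process*, a failed lottery is decided by a uniformly random string, and a deviating worker bids truthfully from then on. Let $\xi_1,\dots,\xi_m$ be the results of the ideal lotteries, whether or not they are held.

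**Lemma 1.**

*(a) Given $C$, the variables $\xi_g$ are i.i.d. and independent of $Y$, with $\Pr(\xi_g=\ell)=r_\ell$ for $1\le\ell\le L$.*

*(b) The real and ideal processes coincide with probability $1-O(1/T)$.*

*(c) There is an event $\mathcal G$, determined by $(C,Y)$ and of probability $1-O(1/T)$, on which, for all $i$ and all $k\ge n_0$,*
$$|\bar q_i-q_i|\le\tfrac12\sqrt{\Lambda/n},\qquad |\hat q_i(k)-\bar q_i|\le\rho(k).$$

*Proof.* Given which pairs are split, their bits are independent and fair. This proves (a).

We use Bernstein's inequality [6]. If $X$ is a sum of independent Bernoulli variables and $\mathrm{Var}\,X\le\sigma^2$, then with probability at least $1-2e^{-\lambda}$,
$$|X-\mathbb EX|\le\sqrt{2\sigma^2\lambda}+2\lambda/3. \tag{2}$$
Taking $\sigma^2=\mathbb EX$ gives, with the same probability,
$$|X-\mathbb EX|\le\mathbb EX/2+2\lambda. \tag{3}$$

A pair of worker $i$ is split with probability $\pi_i=2q_i(1-q_i)$. By (3), except with probability $2Ke^{-\lambda}$,
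$$q_i(1-q_i)\le v\ \text{ for all }i,\qquad n_0\pi_{i^\circ}\ge\tfrac23(D-2\lambda).$$
Condition on such a $C$.

If $m\ge2$, then $D\ge10\lambda m\ge20\lambda$. The expected number of split pairs in a lottery is then at least $0.6D/m\ge6\lambda$. By (3), the lottery yields at least $\lambda\ge\beta$ bits, except with probability $2e^{-\lambda}$. A union bound proves (b).

For $n_0\le k\le n$ we have $\lambda/k\le v$. By (2), except with probability $2Kne^{-\lambda}$, for all $i$ and all such $k$,
$$|\hat q_i(k)-q_i|\le(\sqrt2+\tfrac23)\sqrt{v\lambda/k}\le\tfrac12\sqrt{\Lambda/k}.$$
The triangle inequality gives (c). By (1), all these failure probabilities are $O(\lambda Te^{-\lambda})=O(1/T)$. □

Let $\mathcal A$ be the set of auction rounds. Both $\mathcal A$ and the assignment of all other tasks depend only on $C$ and the lotteries, and hence not on any bid. For $t\in\mathcal A$, put $\delta_t=2\rho(N_{I_t})$, evaluated at the start of round $t$. Let $\Delta=4K\sqrt{\Lambda n}$. By (1) and $\Lambda\le75\lambda$,
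$$\Delta=O(\lambda KT/R),\qquad T\sqrt{\Lambda/n}=O(R). \tag{4}$$

**Lemma 2.** *On $\mathcal G$, for arbitrary bids, every $t\in\mathcal A$ and every $j$,*
$$\bar q_j-b_{j,t}\le\bar q_{I_t}-b_{I_t,t}+\delta_t.$$
*Moreover, $\sum_{t\in\mathcal A}\delta_t\le\Delta$.*

*Proof.* On $\mathcal G$, each $\hat q_j(N_j)+\rho(N_j)$ lies between $\bar q_j$ and $\bar q_j+2\rho(N_j)$. The first claim follows from the choice of $I_t$. Each win increases the winner's count, so each worker contributes at most $\sum_{k=1}^{n-1}2\sqrt{\Lambda/k}\le4\sqrt{\Lambda n}$ to the sum. □

### 4.3 Payment Scheme

Every task that is not an auction pays $1$. For an auction round, define the *price at level $\ell$* and the *wage at level $\ell$* by
$$\theta^\ell_{i,t}=\hat q_i(n_\ell)-\max_{j\ne i}\big(\hat q_j(n_\ell)-b_{j,t}\big),$$
$$W^\ell_{i,t}=\max\big\{b_{i,t},\ \theta^0_{i,t}-4\rho_0,\ \dots,\ \theta^\ell_{i,t}-4\rho_\ell\big\}.$$
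Both can be computed once an audit of level at least $\ell$ has been completed. Write
$$\theta_{i,t}=\theta^L_{i,t},\qquad d^\ell_{i,t}=W^\ell_{i,t}-W^{\ell-1}_{i,t}\ge0 .$$
The target price $\theta_{i,t}$ is the VCG price for the qualities $\bar q$. It does not depend on any bid of worker $i$.

Each worker has a balance, initially zero. The payment rules are as follows.

- The winner $i$ of auction $t$ receives the wage $W^h_{i,t}$ at the current level $h$. He also receives a *bonus* of $\min\{1,\text{balance}\}$, which is deducted from his balance.
- If his block's lottery gives $\xi=\ell>h$, task $t$ *earns a credit* of $d^\ell_{i,t}/r_\ell$. The credits of the block are added to the balances when the resulting audit ends.
- Anything unpaid after the last task is forfeited.

**Lemma 3.** *On $\mathcal G$, we have $W^L_{i,t}=\max\{b_{i,t},\theta_{i,t}\}$ and $d^\ell_{i,t}\le6\rho_{\ell-1}$. If $d^\ell_{i,t}>0$, then $\theta_{i,t}-b_{i,t}>2\rho_\ell$.*

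*Proof.* Drop the subscripts. On $\mathcal G$ we have $|\theta^\ell-\theta|\le2\rho_\ell$, so
$$\theta-6\rho_\ell\le\theta^\ell-4\rho_\ell\le\theta-2\rho_\ell .$$
Hence $\max\{b,\theta-6\rho_\ell\}\le W^\ell\le\max\{b,\theta\}$. Together with $\rho_L=0$, this proves the first two claims. If $d^\ell>0$, then $\theta^\ell-4\rho_\ell>b$, which proves the third. □

In the ideal process we count a credit as earned, according to $\xi_g$, even if the tasks run out before the lottery or the audit. Let $Z_i\ge0$ be worker $i$'s earned credit minus the bonuses he receives. Let $U_i$ be his utility from tasks outside $\mathcal A$, and put
$$Q_i=\sum_{t\in\mathcal A:\,I_t=i}\big(W^L_{i,t}-c_{i,t}\big).$$

**Lemma 4.** *In the ideal process, for any strategies,*
$$\mathbb E[u_i\mid C,Y]=\mathbb E[U_i+Q_i-Z_i\mid C,Y].$$

*Proof.* Condition on $C$, $Y$ and the history up to the selection of $I_t=i$. The lottery of the current block lies in the future, so it equals $\ell$ with probability $r_\ell$. The wage plus the earned credit therefore has conditional mean
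$$W^h_{i,t}+\sum_{\ell>h}r_\ell\cdot\frac{d^\ell_{i,t}}{r_\ell}=W^L_{i,t}.$$
Sum over $t$ and subtract the unpaid credit. □

## 5. PROPERTIES OF AuditUCB

**Theorem 1.** *AuditUCB is deterministic. In round $t$ it pays only worker $I_t$, an amount in $[b_{I_t,t},3]$. In particular, it is EPIR.*

*Proof.* Every decision is a function of past outcomes and the bids received. A task outside $\mathcal A$ pays $1\ge b_{I_t,t}$. Prices are at most $2$, so a wage lies in $[b_{I_t,t},2]$. A bonus lies in $[0,1]$. □

Utilities and regrets are thus $O(T)$ in absolute value. By Lemma 1, passing to the ideal process or discarding the complement of $\mathcal G$ changes their expectations by $O(1)$. We work in the ideal process for the rest of this section, except where noted.

The main difficulty is that a worker's costs may rise before he has collected his balance. The next lemma bounds what he loses in this way.

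**Lemma 5.** *If all workers are truthful, then on $\mathcal G$ we have $\mathbb E[Z_i\mid C,Y]=O(\lambda KT/R)$.*

*Proof.* If $L=0$ there are no credits, so let $L\ge1$. Then $\rho_0=\sqrt{\Lambda/n_0}$ and $\rho_{\ell-1}=2^{1-\ell}\rho_0$ for $1\le\ell\le L$. Fix $(C,Y)\in\mathcal G$. The sets
$$S_\ell=\{t\le T:\ \theta_{i,t}-c_{i,t}>2\rho_\ell\}$$
are then fixed too. Attribute bonuses to credits in the order in which the credits enter the balance. We use three facts.

(i) By Lemma 3, task $t$ earns a level-$\ell$ credit only if $t\in S_\ell$, and this credit is at most $12\cdot2^{-\ell}\rho_0/r_\ell$. Since $H\le2T/m$, a whole block earns at most $J_\ell=24\cdot2^\ell\rho_0T$.

(ii) The audited levels strictly increase. Just after a level-$\ell$ audit, the balance is therefore at most $J_1+\dots+J_\ell\le2J_\ell$. Its credits are paid in full once worker $i$ has won at least $2J_\ell$ further auctions.

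(iii) After a level-$\ell$ audit we have $\delta_t\le2\rho_\ell$. By Lemma 2, worker $i$ then wins every auction held in a round of $S_\ell$.

Suppose that $t\in S_\ell$ lies in block $g$ and earns a level-$\ell$ credit. Consider the rounds after $t$. At most $H$ of them belong to block $g$, at most $4n_0$ to lotteries, and at most $Kn_\ell$ to the resulting audit. Later audits take at most
$$B_g=\sum_{g'=g+1}^{m}\sum_{\ell'=1}^LKn_{\ell'}\,\mathbf 1\{\xi_{g'}=\ell'\}$$
rounds. All remaining rounds are auctions held after the credit has entered the balance.

Let $s_t$ be the number of elements of $S_\ell$ larger than $t$. By (ii) and (iii), the credit can remain partly unpaid only if
$$s_t<x_\ell+B_g,\qquad\text{where }x_\ell=2J_\ell+H+4n_0+Kn_\ell .$$

Given the history up to round $t$, the variable $B_g$ is independent of $\xi_g$. It is stochastically dominated by the unconditional law of $B_0$, and
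$$\mathbb EB_0=m\sum_{\ell}r_\ell Kn_\ell=LKn_0.$$
So task $t$ earns a level-$\ell$ credit that is not fully paid with probability at most $r_\ell\Pr(s_t<x_\ell+B_0)$.

The numbers $s_t$, $t\in S_\ell$, are distinct non-negative integers. Hence
$$\sum_{t\in S_\ell}\Pr(s_t<x_\ell+B_0)\le x_\ell+LKn_0+1 .$$
Combining this with (i),
$$\begin{aligned}
\mathbb E[Z_i\mid C,Y]&\le\sum_{\ell=1}^L12\cdot2^{-\ell}\rho_0\,(x_\ell+LKn_0+1)\\
&=O\big(L\rho_0^2T+H\rho_0+2^LKn_0\rho_0\big).
\end{aligned}$$
The first term is $L\Lambda T/n_0=O(\lambda KT/R)$. The second is $O(KT/R)$ by Observation 1. The third is $K\sqrt{\Lambda n}=O(\lambda KT/R)$ by (4). □

**Theorem 2.** *AuditUCB is $\varepsilon$-EPIC with $\varepsilon=O((KT/R)\log T)$. For $R=K^{1/3}T^{2/3}$, it is exactly EPIC.*

*Proof.* Let the workers other than $i$ be truthful, and define
$$V_i=\sum_{t\in\mathcal A}(\theta_{i,t}-c_{i,t})_+,\qquad Q_i'=\sum_{t\in\mathcal A:\,I_t=i}(\theta_{i,t}-c_{i,t}).$$
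Neither $U_i$ nor $V_i$ depends on worker $i$'s strategy. Work on $\mathcal G$.

*Any strategy.* If $I_t=i$, Lemma 2 gives $b_{i,t}\le\theta_{i,t}+\delta_t$. By Lemma 3, $W^L_{i,t}\le\theta_{i,t}+\delta_t$. Therefore
$$Q_i\le Q_i'+\Delta\le V_i+\Delta. \tag{5}$$

*Truthful strategy.* If $I_t=i$, then $W^L_{i,t}-c_{i,t}=(\theta_{i,t}-c_{i,t})_+$. If $I_t\ne i$, Lemma 2 gives $\theta_{i,t}-c_{i,t}\le\delta_t$. Therefore
$$Q_i\ge V_i-\Delta. \tag{6}$$

By Lemma 4 and $Z_i\ge0$, the gain from deviating is at most $2\Delta+O(1)$ plus the truthful worker's expected unpaid credit on $\mathcal G$. Lemma 5 and (4) give the stated bound.

If $R=K^{1/3}T^{2/3}$, then $L=0$. In the real process there are then no bonuses, and every auction is a second-price auction with the frozen estimates $\bar q$. No bid affects a later round, so truthful bidding is optimal. This is the explore-then-commit principle of [4, 8]. □

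Stopping the learning at $n$ samples is what allows $\varepsilon$ to be smaller than the regret. The error $\bar q-q$ costs $O(R)$ in welfare, but it is the same under every strategy and cancels between (5) and (6).

With known qualities, VCG gives the requester the second largest of the numbers $q_j-c_{j,t}$ in round $t$.

**Theorem 3.** *The regret of AuditUCB is $O(R\log^2T)$ on every instance. Under truthful bidding, the requester's expected number of successes minus her expected payments is at least her total VCG utility minus $O(R\log^2T)$.*

*Proof.* Calibration uses at most $2Kn_0$ tasks, the first audit $Kn_0$, and the lotteries $4n_0$. Later audits use at most $LKn_0$ tasks in expectation. The total is $O(R\log^2T)$. Each such task loses at most $2$ against either benchmark.

On $\mathcal G$, Lemmas 1 and 2 bound the welfare loss in auction $t$ by $\sqrt{\Lambda/n}+\delta_t$. By (4) and $KT/R\le R$, these losses sum to $O(R\log T)$.

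For the requester's utility, Lemma 4 bounds the expected auction payments by the expectation of $\sum_{t\in\mathcal A}W^L_{I_t,t}$. On $\mathcal G$,
$$q_{I_t}-W^L_{I_t,t}\ \ge\ q_{I_t}-\theta_{I_t,t}-\delta_t\ \ge\ \max_{j\ne I_t}(q_j-c_{j,t})-\sqrt{\Lambda/n}-\delta_t .$$
The maximum is at least the VCG utility of round $t$. Summing as before completes the proof. □

**Corollary 1.** *Suppose that one worker uses a strategy whose expected utility is at least that of truthful bidding, and the others are truthful. Then the regret is still $O(R\log^2T)$.*

*Proof.* Let $i$ be the deviating worker. By (5), (6) and Lemmas 4 and 5, his strategy satisfies $\mathbb E[\mathbf 1_{\mathcal G}(V_i-Q_i')]=O(\lambda KT/R)$.

Measure welfare with $\bar q$ in place of $q$. An auction won by $i$ loses exactly $(\theta_{i,t}-c_{i,t})_+-(\theta_{i,t}-c_{i,t})$. On $\mathcal G$, any other auction loses at most $(\theta_{i,t}-c_{i,t})_++\delta_t$, by Lemma 2. The total loss is at most $V_i-Q_i'+\Delta$. Returning to $q$ adds $T\sqrt{\Lambda/n}$, and tasks outside $\mathcal A$ are bounded as in Theorem 3. □

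These proofs use only that at most $T$ tasks are issued. The same bounds hold if the job ends after any fixed number $T'\le T$ of tasks, with no final settlement.

## 6. A LOWER BOUND FOR ALL MECHANISMS

In this section the mechanism may be randomized. It may pay or charge any worker at any time, provided that expected payments are finite. Let $\kappa=\lceil\log_2T\rceil$.

**Theorem 4.** *Let $R$ satisfy $R^2\ge KT$ and $R^3\le KT^2/(10^7\kappa^4)$. If an $\varepsilon$-EPIC mechanism has regret at most $R$ on every instance with constant costs, then*
$$\varepsilon\ \ge\ \frac{KT}{2\cdot10^7\,\kappa^3R}.$$
*The proof uses the incentive constraints of only one worker, for true and reported cost sequences that are fixed in advance and change at most twice.*

The idea is to cut the horizon into short windows. We show that incentive compatibility forces the mechanism to allocate well in a typical window even when the preceding bids gave it no reason to explore. This is impossible if the window is too short to learn in.

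The hypotheses imply $R\le T/(10^7\kappa^4)$, and so $\kappa\ge2$. We may assume $\varepsilon\le R$, since otherwise $\varepsilon>R\ge KT/R$. Put
$$\mu=\frac{64\kappa^2R}{T},\qquad w=\Big\lfloor\frac{K}{1200\mu^2}\Big\rfloor .$$
The hypotheses also give
$$\mu\le\tfrac18,\qquad R\le w\le T,\qquad w\ge\frac{K}{2400\mu^2}.$$
Partition the rounds into $\nu=\lceil T/w\rceil\le2T/w$ consecutive windows, each of length at most $w$.

Workers $2,\dots,K$ always have cost $1/2$ and bid it. Fix a quality vector for which
$$\theta=q_1-\max_{k\ne1}(q_k-\tfrac12)\in[\tfrac14,\tfrac12].$$
Worker 1 is the efficient choice when his cost is below $\theta$, and an inefficient one when it is above.

For a bid sequence $b$ of worker 1, let $\eta_t(b)=\Pr(I_t\ne1)$. This depends only on $b_1,\dots,b_t$. Let $F(b)$ be his expected total payment plus $\sum_tb_t\eta_t(b)$. With true costs $c$ and bids $b$, his expected utility is
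$$F(b)+\langle\eta(b),c-b\rangle-\sum_tc_t.$$
Applying $\varepsilon$-EPIC in both directions gives
$$\langle\eta(b),c-b\rangle-\varepsilon\ \le\ F(c)-F(b)\ \le\ \langle\eta(c),c-b\rangle+\varepsilon. \tag{7}$$

For $z\in[0,1]$, define the following quantities.

- $f(z)=F(z,\dots,z)$.
- $y(z)$ is the expected number of tasks that worker 1 does not get when he always bids $z$.
- $y_j(z)$ is the expected number of tasks in window $j$ that he does not get when he bids $0$ before that window and $z$ within it.
- $\tilde y(z)=\sum_jy_j(z)$.

The regret bound for constant costs gives
$$(\theta-z)\,y(z)\le R\ \text{ for }z<\theta,\qquad (z-\theta)\big(T-y(z)\big)\le R\ \text{ for }z>\theta. \tag{8}$$
Our aim is to transfer these bounds from $y$ to $\tilde y$.

**Lemma 6.** *For any chain $z_0=0,z_1,\dots,z_s$ in $[0,1]$,*
$$\sum_{p=1}^sy(z_{p-1})(z_p-z_{p-1})-s\varepsilon\ \le\ f(z_s)-f(0)\ \le\ \sum_{p=1}^sy(z_p)(z_p-z_{p-1})+s\varepsilon .$$
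*The same inequalities hold with $\tilde y$ in place of $y$ and $\nu s\varepsilon$ in place of $s\varepsilon$.*

*Proof.* For $y$, sum (7) over consecutive constant sequences.

For $\tilde y$, change the windows one at a time, *starting from the last*. Let $b^j(x)$ be the sequence equal to $0$ before window $j$, to $x$ within it, and to $z_s$ after it. Then $b^\nu(0)$ is identically $0$, $\ b^1(z_s)$ is identically $z_s$, and $b^j(z_s)=b^{j-1}(0)$. Therefore
$$f(z_s)-f(0)=\sum_{j=1}^\nu\sum_{p=1}^s\Big[F\big(b^j(z_p)\big)-F\big(b^j(z_{p-1})\big)\Big].$$
The two sequences in each bracket differ only in window $j$. The allocation cannot depend on later bids, so $\eta_t(b^j(x))$ sums to $y_j(x)$ over that window. Apply (7) to each bracket. □

**Lemma 7.** *Let $\Gamma=4\kappa^2R+4\kappa\nu\varepsilon$. Then*
$$\tilde y(\theta-\mu)\le\frac\Gamma\mu,\qquad \tilde y(\theta+\mu)\ge\frac T2-\frac\Gamma\mu .$$

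*Proof.* Consider the chain $z_p=\theta(1-2^{-p})$ for $0\le p\le\kappa$, followed by $\theta$. Step $p\le\kappa$ has length $\theta-z_p$, and the last step has length at most $1/T$. The upper bound of Lemma 6 for $y$, together with (8), gives
$$f(\theta)-f(0)\le(\kappa+1)(R+\varepsilon)\le3\kappa R .$$

For $0\le z<\theta$, apply the lower bound for $\tilde y$ to the chain $0,z,\theta$. Since $\tilde y(0)\ge0$,
$$(\theta-z)\,\tilde y(z)\le3\kappa R+2\nu\varepsilon. \tag{9}$$
Taking $z=\theta-\mu$ proves the first claim.

Now append $\theta+\mu$ to the first chain. The upper bound for $\tilde y$, together with (9), gives
$$f(\theta+\mu)-f(0)\le\kappa(3\kappa R+2\nu\varepsilon)+R+\mu\,\tilde y(\theta+\mu)+(\kappa+2)\nu\varepsilon .$$
The lower bound for $y$ on the chain $0,\ \theta+\mu/2,\ \theta+\mu$, together with (8), gives
$$f(\theta+\mu)-f(0)\ge\frac\mu2\,y(\theta+\mu/2)-2\varepsilon\ge\frac{\mu T}2-3R .$$
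Comparing the two,
$$\mu\,\tilde y(\theta+\mu)\ge\frac{\mu T}{2}-(3\kappa^2+4)R-(3\kappa+2)\nu\varepsilon\ge\frac{\mu T}{2}-\Gamma.\qquad\square$$

*Proof of Theorem 4.* Suppose that $4\kappa\nu\varepsilon\le\mu T/16$. Since $4\kappa^2R=\mu T/16$, we then have $\Gamma\le\mu T/8$.

Let $q^*$ give every worker quality $1/2$, so that $\theta=1/2$. For $k\ne1$, obtain $q^k$ from $q^*$ by raising $q_k$ to $1/2+2\mu$, so that $\theta=1/2-2\mu$. At the common bid $z=1/2-\mu$, Lemma 7 gives
$$\tilde y(z;q^*)\le T/8,\qquad \tilde y(z;q^k)\ge3T/8\ \text{ for every }k\ne1. \tag{10}$$

Fix a window $j$. Let worker 1 bid $0$ before it and $z$ within it, and stop at its end. Let $P^*$ and $P^k$ be the laws of the resulting history under $q^*$ and $q^k$. Let $T_k$ be the number of tasks given to worker $k$.

Before the window, the run is the same as on the constant bid $0$. Under $q^*$, each task of that run given to another worker contributes $1/2$ to the regret. Hence
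$$\sum_{k\ne1}\mathbb E^*T_k\le2R+w\le3w .$$
The chain rule for relative entropy [12, Lemma 15.1] states that $\mathrm{KL}(P^*\|P^k)$ equals $\mathbb E^*T_k$ times the divergence of one outcome of worker $k$. That divergence is $-\frac12\ln(1-16\mu^2)\le16\mu^2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and Jensen's inequality give
$$\frac1{K-1}\sum_{k\ne1}\mathrm{TV}(P^*,P^k)\le\sqrt{\frac{24\mu^2w}{K-1}}\le\frac15 .$$

So the average over $k$ of $y_j(z;q^k)-y_j(z;q^*)$ is at most one fifth of the length of window $j$. Summing over windows, the average of $\tilde y(z;q^k)-\tilde y(z;q^*)$ is at most $T/5$. This contradicts (10). Therefore
$$\varepsilon>\frac{\mu T}{64\kappa\nu}\ge\frac{\mu w}{128\kappa}\ge\frac{K}{128\cdot2400\,\kappa\mu}\ge\frac{KT}{2\cdot10^7\kappa^3R}.\qquad\square$$

Theorems 2–4 together give the following.

**Corollary 2.** *Fix $K\ge2$. For $1/2\le\alpha<2/3$, the smallest incentive error compatible with worst-case regret $T^{\alpha+o(1)}$ is $T^{1-\alpha+o(1)}$. For $\alpha=2/3$, it is zero.*

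The optimal error thus falls to about $T^{1/3}$ and then drops to zero. When costs may change, polylogarithmic incentive error requires the same regret as exact truthfulness, up to logarithmic factors.

## 7. COMPARISON WITH CrowdUCB

One might hope that charging the current UCB price, as CrowdUCB does, is already nearly truthful. It is not, even with constant costs. The reason is the upward bias in the runner-up's index, which was also observed in [9].

Take $K=2$, $q_1=q_2=1$, $c_1=0$ and $c_2=1/2$. Let worker 2 be truthful, and let worker 1 always bid $b=1/2-\gamma$ with $\gamma>0$ fixed. With constant bids, CrowdUCB allocates as UCB1 does [10, Theorem 3]. Its payment rule gives worker 1, for task $t$,
$$b+\gamma+\sqrt{2\ln t/N_1}-\sqrt{2\ln t/N_2},$$
which is at least $b$ whenever he is selected.

Worker 2 is selected only when $\sqrt{2\ln t/N_2}\ge\gamma$. Hence $N_2\le2\gamma^{-2}\ln t+1$ and $N_1=t-O(\gamma^{-2}\ln t)$. The payment therefore tends to $b$, so in the limit worker 1 is paid his own bid. He earns $o(T)$ by bidding truthfully and $T/4-o(T)$ by bidding $1/4$.

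This deviation gives up a few profitable tasks, which the workers of [10] are assumed never to do. Against forward-looking workers, the incentive error of CrowdUCB is linear.

## 8. SUMMARY AND FUTURE DIRECTIONS

When costs change over time, the optimal product of regret and incentive error is $KT$, up to logarithmic factors, for regret between $\sqrt{KT}$ and nearly $K^{1/3}T^{2/3}$. A deterministic, individually rational mechanism that pays bounded amounts to the selected worker alone attains this tradeoff. Randomization and unrestricted transfers improve it by at most logarithmic factors.

Several questions remain. The logarithmic gap between our bounds is open. Our incentive guarantee is measured from the start of the process and need not hold after every history, since a worker with a large balance may underbid to collect it. The bonuses also make total payments sensitive to task outcomes, so determinism does not give low variance here. Finally, we have assumed honest execution and costs that do not react to the allocation, and it would be valuable to know the tradeoff without these assumptions.
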